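# RETHINK THE EPOCH: OPTIMAL CROSS-EPOCH MOMENTUM WHEN ONLY THE AVERAGE LOSS IS SMOOTH AND CONVEX

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cascaded Momentum combines an inner buffer, reset every epoch, with an outer buffer that persists. Its guarantees assume smoothness of the average loss only. We determine how much any form of cross-epoch memory can achieve under this assumption when the average is also convex. Suppose that an average of $n$ differentiable losses is convex and $L$-smooth, has a minimizer within distance $R$, and has gradient variance at most $\sigma^2$. If each sample may be evaluated once per epoch, the dimension-free minimax error after $T$ epochs is, up to absolute constants,

$$\min\left\{\frac{LR^2}{T^2},\ \ \frac{LR^2}{n^2T^2}+\frac{(LR^2)^{1/5}(\sigma R)^{4/5}}{n^{2/5}T^{4/5}}+\frac{\sigma R}{n^{1/4}T^{1/2}}\right\}.$$

This can exceed the error of sampling with replacement by a factor of order $n^{2/5}$. The lower bound covers all randomized first-order algorithms and all adaptive data orders, in dimension polynomial in $n$ and $T$. It is matched by the better of full-batch acceleration and a new momentum cascade that updates its outer buffer from replayed gradients. We also obtain the sharp rate under every higher moment bound, including bounded noise.

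## 1 INTRODUCTION

Mini-batch training proceeds in epochs, and each sample is visited once in each epoch. The paper *Rethink Mini-Batch Gradient: Cascade Momentum* (Anonymous), called the CM paper below, argues that ordinary momentum carries too little information between epochs. It proposes a two-level remedy, SGD-CM, and bounds the error of this method and of SGD with momentum (SGDM).

The setting of that analysis is unusual. Its algorithms sweep through the dataset, although its Assumption 3 describes independent samples. Its Assumption 1 requires only the **average** loss to be smooth, although the proof in its Appendix D uses both a full sweep and smoothness of each sample loss. Under independent sampling, smoothness of the average suffices for the classical rates. During a sweep, however, the iterate can record which samples have been used, and a rough sample loss can react to that record.

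This raises a basic question: **what is the best that cross-epoch memory can do when only the average is smooth?** The CM paper studies gradient norms of possibly non-convex objectives. We answer the question for the objective gap of convex ones, where momentum is known to accelerate. The individual losses may be non-convex. Our contributions are as follows:

- **A lower bound for all algorithms.** In high dimension, the once-per-epoch rule costs a polynomial factor in $n$, whatever the memory or data order. In the noise-dominated regime, an epoch is worth $\sqrt n$ independent samples under bounded variance, and $n^{2/3}$ under bounded noise.
- **A matching cascade.** Replay Cascade runs inner momentum on a prefix of one epoch. In the next epoch it revisits the same points with reshuffled samples to update its outer buffer. Together with full-batch acceleration, it matches the lower bound in all parameters, without logarithmic factors.
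- **An example for the original methods.** When they sweep through at least two equal batches per epoch, SGDM and SGD-CM have a worst-case error floor in dimension one, for every tuning fixed in advance.

## 2 RELATED WORK

With convex, smooth sample losses, random reshuffling is at least as good as SGD in the worst case (Liu, 2026). The closest negative result is that of Koren et al. (2022), which concerns SGD on convex Lipschitz losses. The survey of Emmanouilidis (2027) stresses that all the reshuffling lower bounds it collects are specific to an algorithm. Ours applies to the sampling rule itself. Appendix A gives a fuller comparison and credits the techniques used.

## 3 METHOD

### 3.1 PROBLEM STATEMENT AND MOTIVATION

We minimize $f=\frac1n\sum_{i=1}^n f_i$ over $\mathbb R^D$, starting from the origin. A *call* chooses an index $i$ and a point $\theta$, and returns $f_i(\theta)$ and $\nabla f_i(\theta)$. A **$T$-epoch algorithm** makes its calls in $T$ epochs, uses each index at most once per epoch, and outputs a point $\hat\theta$. Its choices may be arbitrary measurable functions of past answers and private randomness. This includes reshuffling, fixed orders, and all batch sizes.

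Using only the first $m$ samples of a shuffled epoch keeps the gradient bias of order $\sigma\sqrt{m/n}$. Treated as a worst-case error, this bias costs $\sigma R\sqrt{m/n}$ however many epochs are run. To make the cost decay with $T$, we keep biased gradients out of the outer buffer.

### 3.2 PROPOSED ALGORITHM

---
**Algorithm 1: Replay Cascade**

**Input:** prefix length $m$ and learning rate $\eta$. Set $T'=\lceil T/2\rceil$, $\alpha_k=2/(k+1)$, $a_k=\eta k$, and $\theta_0=v=0$.

**For** each stage $t=1,\dots,T'$:

1. Reset the inner buffer: $u\leftarrow0$.
2. *Inner epoch.* Draw a fresh uniform permutation. For $k=(t-1)m+1,\dots,tm$, take its next index $i_k$ and set
$$\begin{aligned}\zeta_k&=(1-\alpha_k)\theta_{k-1}+\alpha_k(v+u),\\ u&\leftarrow\tfrac{m}{m+1}\big(u-a_k\nabla f_{i_k}(\zeta_k)\big),\\ \theta_k&=(1-\alpha_k)\theta_{k-1}+\alpha_k(v+u).\end{aligned}$$
3. *Replay epoch* (omitted if $t=T'$). Draw a fresh uniform permutation and assign its first $m$ indices $i_k'$ to the same steps. Set
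$$v\leftarrow v-\tfrac13\textstyle\sum_k a_k\nabla f_{i_k'}(\zeta_k).$$

**Return** $\hat\theta=\theta_{mT'}$.

---

As in SGD-CM, the inner buffer $u$ decays exponentially and is periodically reset, while the outer buffer $v$ persists. The key change is step 3. Its query points are fixed before its permutation is drawn, so the outer update is unbiased. The method uses at most $T$ epochs and stores $O(m)$ vectors.

## 4 THEORETICAL ANALYSIS

### 4.1 ASSUMPTIONS AND NOTATIONS

Fix $L,R,\sigma>0$ and $p\in[2,\infty]$. The letters $c$ and $C$ denote positive absolute constants.

**Assumption 1.** *Each $f_i$ is continuously differentiable. The average $f$ is convex and $L$-smooth, and has a minimizer $\theta^*$ with $\|\theta^*\|\le R$.*

**Assumption 2.** *For all $\theta$, $\big(\frac1n\sum_i\|\nabla f_i(\theta)-\nabla f(\theta)\|^p\big)^{1/p}\le\sigma$. For $p=\infty$ the left side is the maximum over $i$.*

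The case $p=2$ is the variance assumption of the CM paper with $\Theta=0$. Write $f^*=f(\theta^*)$ and

$$q=1-\frac1p,\qquad A=\frac{LR^2}{T^2},\qquad S=\frac{\sigma R}{\sqrt T},$$

$$\mathcal R=\min\left\{A,\ \ \frac{A}{n^2}+A^{\frac q{q+2}}\Big(\frac S{n^q}\Big)^{\frac2{q+2}}+S\,n^{-\frac q{2q+1}}\right\}.\tag{1}$$

### 4.2 AN ERROR FLOOR FOR SGDM AND SGD-CM

Both methods start with zero buffers. Given a batch gradient $\tilde g$ in epoch $t$, they set $v_{\rm in}\leftarrow\lambda v_{\rm in}+(1-\lambda)\tilde g$. SGDM then moves by $-\eta_tv_{\rm in}$. SGD-CM moves by $-\eta_t((1-\kappa)v_{\rm in}+\kappa v_{\rm out})$, and ends each epoch with $v_{\rm out}\leftarrow\kappa v_{\rm out}+(1-\kappa)v_{\rm in}$ and $v_{\rm in}\leftarrow0$.

**Theorem 1.** *Let each epoch partition the data into $n/b\ge2$ batches of size $b$. Fix either method, a horizon $T$, rates $\eta_t>0$, and $\lambda,\kappa\in[0,1)$. Put $\epsilon=\min\{\sigma/17,LR\}$. There is a one-dimensional instance satisfying Assumptions 1 and 2 with $p=\infty$ on which, for every data order, every end-of-epoch iterate $\theta$ up to epoch $T$ satisfies*

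$$|f'(\theta)|=\epsilon,\qquad f(\theta)-f^*\ge\epsilon R/2.$$

The proof is in Appendix E. Thus the vanishing bounds in Corollaries 1 and 2 of the CM paper cannot hold for sweeps under its smoothness and variance assumptions alone.

### 4.3 CONVERGENCE ANALYSIS OF REPLAY CASCADE

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. Let $1\le m\le\lceil n/2\rceil$, and set*

$$\nu=\sigma\big(m^{-1/2}+(m/n)^q\big),\qquad \eta=\min\Big\{\frac1{4L},\ \frac{R}{2m^2T'^{3/2}\nu}\Big\}.$$

*In every dimension, Algorithm 1 satisfies*

$$\mathbb Ef(\hat\theta)-f^*\le\frac{48A}{m^2}+17S\Big(\frac1{\sqrt m}+\Big(\frac mn\Big)^q\Big).\tag{2}$$

The proof is in Appendix D. The three terms come from optimization, variance and bias. Because of the replay, the bias term also decays as $T^{-1/2}$.

### 4.4 A LOWER BOUND FOR ALL EPOCH ALGORITHMS

**Theorem 3.** *For all $n,T\ge1$ there is a dimension $D$, polynomially bounded in $n$ and $T$, with the following property. For every $T$-epoch algorithm, some instance on $\mathbb R^D$ satisfies Assumptions 1 and 2 and gives*

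$$\mathbb P\big(f(\hat\theta)-f^*\ge c\mathcal R\big)\ge3/4.$$

The proof is in Appendix C. The hard objective is a chain of blocks. To reach the last link of a block, a query must carry a record of many samples used in the current epoch. The losses read this record and place the whole gradient of the last link on those samples, which are no longer available. Only a constant number of blocks can therefore be crossed per epoch.

**Corollary 1.** *Under Assumptions 1 and 2, the dimension-free minimax value of $\mathbb Ef(\hat\theta)-f^*$ over $T$-epoch algorithms lies between $c\mathcal R$ and $C\mathcal R$. Random reshuffling suffices for the upper bound.*

*Proof.* The lower bound is Theorem 3. Full-batch acceleration has error $O(A)$ (Nesterov, 1983). For the other branch of (1), put

$$m_1=n^{2q/(2q+1)},\qquad m_2=(An^q/S)^{1/(q+2)}.$$

The last two summands in (1) are $A/m_2^2=S(m_2/n)^q$ and $S/\sqrt{m_1}=S(m_1/n)^q$. Take $m=\min\{\lceil n/2\rceil,\lceil\max(m_1,m_2)\rceil\}$. Then $m^{-2}\le4n^{-2}+m_2^{-2}$ and $m_1/2\le m\le2\max(m_1,m_2)$. Substitute these bounds in (2). ∎

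For $p=2$ there are four regimes.

| Range of $A/S$ | Minimax error | Optimal method |
|---|---|---|
| at most $n^{-1/4}$ | $A$ | full-batch acceleration |
| $n^{-1/4}$ to $n^{3/4}$ | $Sn^{-1/4}$ | Algorithm 1, $m\asymp\sqrt n$ |
| $n^{3/4}$ to $n^2$ | $A^{1/5}S^{4/5}n^{-2/5}$ | Algorithm 1, $m\asymp m_2$ |
| at least $n^2$ | $A/n^2$ | Algorithm 1, $m\asymp n$ |

With $nT$ independent samples, error $O(A/n^2+S/\sqrt n)$ is attainable (Lan, 2012). At $A/S=n^{3/2}$, every epoch algorithm is worse than this by a factor of order $n^{2/5}$. For $p=\infty$ the factor at the same point is $n^{1/3}$, so the separation does not depend on heavy tails.

## 5 CONCLUSION

When only the average loss is smooth and convex, the dimension-free limit of cross-epoch memory is given by (1). A cascade with an unbiased outer update reaches this limit wherever full-batch acceleration does not. The lower bound uses high dimension, rough non-convex sample losses, and one evaluation per sample per epoch. It does not cover methods that evaluate a sample at several points in the same epoch.

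## A RELATED WORK

Standard analyses of reshuffling assume that each sample loss is smooth (Mishchenko et al., 2020; Liu, 2026), as does the momentum analysis of Qiu et al. (2026). The lower bounds of Safran & Shamir (2020) and Cha et al. (2023) concern SGD updates.

For convex Lipschitz sample losses, Koren et al. (2022) prove a lower bound of order $n^{-1/4}T^{-3/4}$ and an upper bound of order $n^{-1/4}T^{-1/2}$ for reshuffled SGD. Their function class differs from ours. The idea of encoding past samples in the iterate, used in Theorems 1 and 3, is theirs. Their encoding relies on the SGD update. The main new step in Theorem 3 is to force every algorithm to keep the record.

The chain built from a smoothed maximum follows Nemirovski & Yudin (1983) and Guzmán & Nemirovski (2015). Random rotations, and a radial term that handles distant queries, are standard devices (Woodworth & Srebro, 2016; Diakonikolas & Guzmán, 2019). Concentrating one gradient coordinate on rare samples comes from Arjevani et al. (2019). Here the rare samples depend on the record.

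Algorithm 1 uses the three-sequence form of acceleration, as in Lan (2012), and the two-buffer organization of the CM paper. Updating an outer sequence with a newly evaluated gradient is in the spirit of Monteiro & Svaiter (2013).

## B PROOF OF PRELIMINARY LEMMAS

**Lemma B.1.** *Suppose Assumption 2 holds, and write $\xi_i(\theta)=\nabla f_i(\theta)-\nabla f(\theta)$.*

*(a) Fix $\theta$ and a set $I$ of $j\le n/2$ indices. If $i$ is uniform outside $I$, then $\|\mathbb E\xi_i(\theta)\|\le2\sigma(j/n)^q$ and $\mathbb E\|\xi_i(\theta)\|^2\le2\sigma^2$.*

*(b) Fix points $\zeta_1,\dots,\zeta_m$ and weights $|a_k|\le a$. If $i_1,\dots,i_m$ begin a uniform permutation, then $\sum_ka_k\xi_{i_k}(\zeta_k)$ has mean zero and second moment at most $2ma^2\sigma^2$.*

*Proof.* (a) Since $\sum_i\xi_i=0$, the mean equals $-(n-j)^{-1}\sum_{i\in I}\xi_i$. Hölder's inequality bounds the norm of this sum by $j^qn^{1/p}\sigma$. The second moment is at most $n\sigma^2/(n-j)$.

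(b) Each index is uniform, so the mean is zero. For $k\ne l$,

$$\mathbb E\langle\xi_{i_k}(\zeta_k),\xi_{i_l}(\zeta_l)\rangle=-\frac1{n(n-1)}\sum_i\langle\xi_i(\zeta_k),\xi_i(\zeta_l)\rangle,$$

which has absolute value at most $\sigma^2/(n-1)$. Expand the square and use $m\le n$. ∎

**Lemma B.2.** *Let $\Phi(u)=\max_\pi\{\langle\pi,u\rangle-\frac12\|\pi\|^2\}$, where $\pi$ ranges over probability vectors. Then $\Phi$ is convex and coordinatewise nondecreasing, and $\max_a u_a-\frac12\le\Phi(u)\le\max_a u_a$. Its gradient is a probability vector and is 1-Lipschitz. If $\partial_a\Phi(u)>0$, then $u_a>\max_{a'}u_{a'}-1$.*

*Proof.* The first claims follow from the definition. The gradient is the maximizer, namely the Euclidean projection of $u$ onto the simplex. It has the form $\pi_a=(u_a-t)_+$, and $\pi_a\le1$ forces $t\ge\max_a u_a-1$. ∎

**Lemma B.3.** *Let $U$ be a uniformly random $D\times d$ matrix with orthonormal columns. In each round $k\le N+1$, a point $\theta_k\in\mathbb R^D$ is chosen and $U^\top\theta_k$ is revealed. Then $g_k\in\mathbb R^d$ is chosen and $Ug_k$ is revealed. Each choice is a measurable function of what has been revealed.*

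*Let $Z_k=\operatorname{span}(g_1,\dots,g_k)$. If $0<\iota\le\frac12$ and $D\ge2N+4(N+1)d/\iota^2$, then with probability at least $3/4$,*

$$\operatorname{dist}(U^\top\theta_k,Z_{k-1})\le2\iota\|\theta_k\|\quad\text{for all }k\le N+1.$$

*Proof.* Let $V_k=\operatorname{span}\{\theta_j,Ug_j:j\le k\}$. Given the first $k$ rounds, the law of $U$ is invariant under $U\mapsto OU$ for every orthogonal $O$ fixing $V_k$ pointwise. This follows by induction. Under the subgroup that also fixes $\theta_{k+1}$, the statistic $U^\top\theta_{k+1}$ is invariant, so conditioning on it preserves invariance. The statistic $Ug_{k+1}$ is equivariant, so conditioning on it leaves invariance under the stabilizer of its value.

Let $e_k$ be the normalized component of $\theta_k$ orthogonal to $V_{k-1}$, or zero if that component vanishes. By invariance, $\mathbb E\|U^\top e_k\|^2\le d/(D-2N)$. Markov's inequality gives $\sum_k\|U^\top e_k\|^2\le\iota^2$ with probability at least $3/4$.

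On this event, write $\theta_k=\theta'+Ug$ with $\theta'\in\operatorname{span}(e_1,\dots,e_k)$ and $g\in Z_{k-1}$. The nonzero $e_j$ are orthonormal, so $\|U^\top\theta'\|\le\iota\|\theta'\|$. Hence $\|\theta_k\|\ge\|\theta'-UU^\top\theta'\|\ge\|\theta'\|/2$, and $\|U^\top\theta_k-g\|\le2\iota\|\theta_k\|$. ∎

## C PROOFS FOR THE LOWER BOUND

### C.1 THE AVERAGE LOSS

Fix an integer $r\ge1$ and a real number $s\ge1$. Set

$$J=3T+1,\qquad K=J(r+1),\qquad\rho=10K\sqrt J,\qquad Q(y)=\sqrt{1+\|y\|^2}-1.$$

The function $Q$ is convex, 1-Lipschitz and 1-smooth, with $\|y\|-1\le Q(y)\le\|y\|$.

Let $U$ have $d=J(r+2n^2+1)$ orthonormal columns. Split $U^\top\theta$ into $J$ blocks. Block $\ell$ consists of a scalar $z^\ell$ and a vector

$$y^\ell=(x^\ell,P^\ell,W^\ell)\in\mathbb R^r\times\mathbb R^{n\times n}\times\mathbb R^{n\times n}.$$

Each block contributes $r+1$ *links*:

$$Q(y^\ell)-2\sqrt r\,x_j^\ell\quad(j=1,\dots,r),\qquad\text{followed by}\quad -z^\ell.$$

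List all links in order as $F_1,\dots,F_K$. Put $F_0=6\sqrt r\,(Q(\theta)-\rho)$ and

$$f=\Phi(F_0,\ F_1-4,\ F_2-8,\ \dots,\ F_K-4K).\tag{3}$$

An argument of $\Phi$ is *active* if the corresponding partial derivative is positive.

### C.2 THE SAMPLE LOSSES

For a sufficiently small absolute constant $c_0$, set

$$h=\tfrac12\max\{r,s^2/64\},\qquad\vartheta=\frac1{20rn^3},\qquad M=nsK,\qquad\delta=c_0M^{-8}.$$

Every smallness requirement below follows from

$$\rho n\delta/\vartheta^2\le Cc_0,\qquad M^3\delta\le c_0.\tag{4}$$

Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Let $\phi$ be smooth, with $\phi(t)=t$ on $[-\delta,\delta]$, $|\phi|\le2\delta$ and $0\le\phi'\le1$.

Assume $n\ge2$. In each block, omitting the superscript, define for $i,l\in\{1,\dots,n\}$

$$c_l=\psi\big(\|W_{\cdot l}\|^2/\vartheta^2\big),\qquad \bar c=\sum_lc_l,\qquad\mu_i=\Big(\frac{nc_i}{\bar c}-1\Big)\psi(\bar c/h),$$

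where $\mu_i=0$ if $\bar c=0$. Then define

$$\tau_i=\frac s{\sqrt n}\sum_l\big[\phi(P_{il})-\phi(P_{li})\big]+\frac1{n^2}\Big[\phi(W_{ii})+\sum_{l\ne i}c_l\,\phi(W_{il})\Big],\qquad\chi_i=-\mu_i\,\phi(z).$$

The matrix $W$ is the record, and $c_l$ tests whether it contains sample $l$. The second part of $\tau_i$ copies the record and adds $i$ to it. The first part adds noise that must be averaged over many samples. The term $\chi_i$ moves the gradient of the last link onto the recorded samples.

Obtain $\tilde f_i$ from (3) by adding, in every block, $\tau_i$ to each of the first $r$ links and $\chi_i$ to the last. These perturbations have absolute value at most $5sn\delta\le1/6$. Finally, set

$$f_i=\tilde f_i\quad(i<n),\qquad f_n=\tilde f_n-\sum_{i=1}^n(\tilde f_i-f).$$

The $f_i$ are continuously differentiable and their average is $f$.

**Lemma C.1.** *The function $f$ is convex and $51r$-smooth, and $f^*\le-6K$. If $|z^J|\le1/2$, then $f(\theta)\ge-5K$. If $\|\theta\|\ge3\rho$, then $f(\theta)\ge0$ and only $F_0$ is active in $f$ and in every $\tilde f_i$. In particular, $f$ has a minimizer of norm less than $3\rho$.*

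*Proof.* Convexity follows from Lemma B.2. The map $(F_1,\dots,F_K)$ is $3\sqrt r$-Lipschitz, and $F_0$ is $6\sqrt r$-Lipschitz. Each $F_a$ is $6\sqrt r$-smooth. The chain rule gives the smoothness constant $45r+6\sqrt r\le51r$.

Take $\theta$ in the range of $U$ with all $x_j^\ell=6K/\sqrt r$, all $z^\ell=6K$, and all other coordinates zero. Its norm is at most $9K\sqrt J$, and every $F_a$ is at most $-6K$. Thus $\inf f\le-6K$.

The second claim follows from $f\ge-z^J-4K-\frac12$. If $\|\theta\|\ge3\rho$, then $F_0\ge3\sqrt r\|\theta\|+2$, whereas $F_a\le3\sqrt r\|\theta\|$ for $a\ge1$. Lemma B.2 gives the remaining claims. ∎

**Lemma C.2.** *The losses satisfy Assumption 2 with noise level $C\big(s+(n/h)^q\big)$.*

*Proof.* The vector $\nabla c_l$ is supported on column $l$ of $W$, where it equals $2\vartheta^{-2}\psi'(\cdot)W_{\cdot l}$. Hence $\|\nabla c_l\|\le C/\vartheta$. The two parts of $\tau_i$ therefore have gradient norms at most $\sqrt2s$ and $2/n$.

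Since $h\ge1/2$, we have $|\mu_i|\le n$ and $|\partial\mu_i/\partial c_l|\le Cn$. By (4), $\|\nabla\chi_i\|\le|\mu_i|+1$. Moreover, $\mu_i=0$ unless $\bar c\ge h$. In that case $c_i^p\le c_i$ gives

$$\Big(\frac1n\sum_i|\mu_i|^p\Big)^{1/p}\le1+(n/\bar c)^q\le1+(n/h)^q.$$

The same bound holds for $p=\infty$.

Let $\pi$ and $\pi^i$ be the gradients of $\Phi$ in $f$ and $\tilde f_i$. Let $\tau_{i,a}$ denote the perturbation of link $a$. Lemma B.2 gives $\|\pi^i-\pi\|_1\le10Ksn\delta$. Every $F_a$ and $\tau_{i,a}$ has gradient norm at most $CM$. Consequently,

$$\Big\|\nabla\tilde f_i-\nabla f-\sum_{a\ge1}\pi_a\nabla\tau_{i,a}\Big\|\le CM^2\delta\le\frac1n.\tag{5}$$

Minkowski's inequality now gives the claimed bound for the $\tilde f_i$.

It remains to bound the correction in $f_n$. Summed over $i$, the $\chi_i$ cancel identically, and so do the first parts of the $\tau_i$. By (5), $\|\sum_i(\nabla\tilde f_i-\nabla f)\|\le3$. ∎

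### C.3 PROGRESS WITHIN AN EPOCH

Each $\nabla f_i(\theta)$ is a multiple of $\theta$, coming from $F_0$, plus a vector $Ug$, coming from the links. Call $g$ the *reduced gradient*. The multiple, the vector $g$ and the value $f_i(\theta)$ are determined by $(i,\theta,U^\top\theta)$.

Fix the algorithm's random seed. Adding unused calls if necessary, assume that it makes exactly $N=nT$ calls. Apply Lemma B.3 to the reduced gradients with $\iota=\delta^2/(6\rho)$, treating the output as point $N+1$. With probability at least $3/4$ over $U$,

$$\|\theta_k\|<3\rho\quad\Longrightarrow\quad\operatorname{dist}(U^\top\theta_k,Z_{k-1})\le\delta^2\qquad(k\le N+1).\tag{6}$$

Cut each epoch after its first $\lfloor n/2\rfloor$ calls, and also after its call to $f_n$. This gives at most $3T$ *windows*. Within a window, the indices are distinct, at least $n/3$ indices are absent, and index $n$ can occur only last. Let $E_\ell$ be the coordinate subspace of the first $\ell$ blocks, with $E_0=\{0\}$.

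**Lemma C.3.** *Assume (6). If all reduced gradients before a window lie in $E_{\ell-1}$, then all reduced gradients in that window lie in $E_\ell$.*

*Proof.* The argument is deterministic. Let $I$ be the set of indices used in the whole window. Write $y=(x,P,W)$ and $z$ for the variables of block $\ell$, and number its links $1,\dots,r+1$. Calls with $\|\theta\|\ge3\rho$ have zero reduced gradient and can be ignored.

At a given call, an index is *unused* if it has not occurred earlier in the window. The *fresh entries* are the $W_{il}$ with $i$ unused, together with the $P_{il}$ with $i$ unused and $l\notin I$. For call $k$, with index $i_k$, put $H_k=\{l:c_l(\theta_k)=1\}$. Activity at this call refers to $\tilde f_{i_k}$.

We prove the following by induction over the calls with $i_k\ne n$.

**(a)** Fresh entries have absolute value at most $\delta$. For every unused $l$, $c_l$ vanishes near $\theta_k$.

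**(b)** If link $j\le r$ is active, then $|H_k|\ge j-1$.

**(c)** The reduced gradient lies in $E_\ell$ and has zero $z$-coordinate.

**(d)** If some link $j\le r$ is active, the call creates one *generator* $\Gamma_k=\Omega_k+\mathcal E_k$. The $y$-parts of all reduced gradients so far lie in the span of the generators. These have the following form:

- The $x$-part of $\Omega_k$ is $-2\sqrt r$ times a probability vector supported on active links.
- The $P$-part of $\Omega_k$ is supported on row and column $i_k$. It equals $s/\sqrt n$ at $(i_k,l)$ for $l\notin I$.
- The $W$-part of $\Omega_k$ is supported on row $i_k$. It equals $n^{-2}$ at $(i_k,i_k)$ and $n^{-2}c_l(\theta_k)$ at the other entries $(i_k,l)$.
- The error satisfies $\|\mathcal E_k\|\le C\delta/\vartheta$. Its entries that are fresh at call $k$ have absolute value at most $C\delta^2/\vartheta^2$.

Consider the next call, with point $\theta$, index $i$ and set $H$.

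*Step 1: later blocks are inactive.* By (6) and (c), $|z|\le\delta^2$, and the later blocks have norm at most $\delta^2$. Before offsets, link $r+1$ and all later links thus have absolute value at most $1$, even after perturbation. The offsets make all later links inactive, in $f$ and in every $\tilde f_{i'}$. So the reduced gradient lies in $E_\ell$. This settles the case $i=n$, which ends the window. From now on let $i\ne n$.

*Step 2: expanding the query.* By (6) and (d), $y=\sum_k\gamma_k\Gamma_k+e$ with $\|e\|\le\delta^2$. The entries $P_{i_kl}$ with $l\notin I$ show that $\|\sum_k\gamma_k\Omega_k\|\ge s\|\gamma\|/\sqrt3$. Also $\|\sum_k\gamma_k\mathcal E_k\|\le C\sqrt n\,\|\gamma\|\delta/\vartheta$. Hence

$$s\|\gamma\|\le2(\|y\|+1)\le8\rho.\tag{7}$$

In particular $\|\gamma\|_1\le8\rho\sqrt n$. By (4),

$$y=\sum_k\gamma_k\Omega_k+e',\qquad\|e'\|\le\vartheta/2,\tag{8}$$

and the fresh entries of $e'$ have absolute value at most $\delta$.

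Every earlier $\Omega_k$ vanishes on the entries that are now fresh. By (a) for earlier calls, it also vanishes on each column of $W$ whose index is still unused. This proves (a).

*Step 3: the record is inherited.* Call an earlier generator $k$ *visible* if $|\gamma_k|\ge2n^2\vartheta$. For such $k$ and any $l\in H_k\cup\{i_k\}$, (8) gives $|W_{i_kl}|\ge3\vartheta/2$, so $c_l=1$. By (a), $i_k\notin H_k$. Therefore

$$k\text{ visible}\quad\Longrightarrow\quad i_k\in H\ \text{ and }\ |H|\ge|H_k|+1.\tag{9}$$

Let $x^{\rm vis}$ be the $x$-part of $\sum_{k\text{ visible}}\gamma_k\Omega_k$. Then

$$\|x-x^{\rm vis}\|_1\le4\sqrt r\,n^3\vartheta+\sqrt r\,\vartheta/2\le\frac1{4\sqrt r}.\tag{10}$$

If $|x_j|>1/(4\sqrt r)$, link $j$ must have been active at some visible call. By (9) and the inductive statement (b),

$$|x_j|>\frac1{4\sqrt r}\quad\Longrightarrow\quad|H|\ge j.\tag{11}$$

Suppose link $j$ is now active, where $2\le j\le r$. Comparing it with link $j-1$ gives $2\sqrt r\,(x_{j-1}-x_j)>3$. So (11) applies to $j-1$ or to $j$. This proves (b), which is trivial for $j=1$.

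*Step 4: the last link contributes nothing.* Suppose link $r+1$ is active. Compare it with each link $j\le r$, using $|z|,|\tau_i|,|\chi_i|\le1/6$. This gives $Q(y)-2\sqrt r\,x_j<-5/2$, and hence

$$2\sqrt r\,x_j\ge\|y\|+\tfrac32\qquad(j\le r).$$

By (11), $|H|\ge r$. Summing the display over $j$ and using (10), we also obtain

$$2\sqrt r\sum_{k\text{ visible}}|\gamma_k|\ge\|x^{\rm vis}\|_1\ge\frac{\sqrt r}2(\|y\|+1).$$

Thus $\gamma\ne0$, and (7) gives $\sum_{k\text{ visible}}|\gamma_k|\ge s\|\gamma\|/8$. By Cauchy–Schwarz, at least $s^2/64$ generators are visible. Their indices lie in $H$, so $\bar c\ge|H|\ge2h$.

The current index $i$ is unused, so $c_i$ vanishes near $\theta$. It follows that $\mu_i=-1$ and $\nabla\mu_i=0$ at $\theta$. Since $\phi'(z)=1$, the perturbed link $-z-\mu_i\phi(z)$ has zero gradient. This proves (c).

*Step 5: the new generator.* If no link $j\le r$ is active, the $y$-part of the reduced gradient is zero. Otherwise it is a positive multiple of

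$$\alpha y-2\sqrt r\,(\omega,0,0)+\nabla\tau_i,\qquad\alpha=(1+\|y\|^2)^{-1/2},$$

where $\omega$ is a probability vector on the active links. Subtract $\alpha\sum_k\gamma_k\Gamma_k$ and take the remainder as the new generator.

By (a), $\phi'=1$ at all fresh entries. The remainder therefore has the form required in (d), with

$$\mathcal E=\alpha e+n^{-2}\sum_{l\ne i}\phi(W_{il})\nabla c_l.$$

The formula for $\nabla c_l$ gives $\|\mathcal E\|\le C\delta/\vartheta$. Together with (a), it bounds each fresh entry by $C\delta^2/\vartheta^2$. These constants depend only on $\psi$, so they do not grow during the induction. ∎

### C.4 PROOF OF THEOREM 3

On event (6), Lemma C.3 places all reduced gradients in $E_{3T}=E_{J-1}$. The output therefore has $\|\hat\theta\|\ge3\rho$ or $|z^J|\le\delta^2$. In both cases Lemma C.1 gives $f(\hat\theta)-f^*\ge K$. By averaging, some fixed $U$ gives this gap with probability at least $3/4$ over the algorithm's randomness.

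For a target error $\varepsilon$, replace $f_i(\theta)$ by $(\varepsilon/K)f_i(3\rho\theta/R)$. The gap becomes $\varepsilon$, and a minimizer lies within distance $R$. By Lemmas C.1 and C.2, the smoothness constant and noise level are at most

$$\frac{C\varepsilon r^2T^2}{R^2}\qquad\text{and}\qquad\frac{C\varepsilon\sqrt T}{R}\big(s+(n/h)^q\big).$$

Both assumptions hold if we choose

$$\varepsilon=c\min\left\{\frac A{r^2},\ \frac S{s+\big(n/\max\{r,s^2\}\big)^q}\right\}.\tag{12}$$

We treat the three summands of (1) separately.

*Last summand.* Take $r=1$ and $s=n^{q/(2q+1)}$, so that $(n/s^2)^q=s$. Then (12) gives $\varepsilon\ge c\min\{A,Sn^{-q/(2q+1)}\}$.

*Middle summand.* This equals $A/m_2^2=S(m_2/n)^q$, where $m_2=(An^q/S)^{1/(q+2)}$. If $m_2\le n$, take $s=1$ and $r=\lceil m_2\rceil$. Then (12) gives $\varepsilon\ge c\min\{A,A/m_2^2\}$. If $m_2>n$, the middle summand is smaller than the first.

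*First summand.* This is the classical noiseless bound, and it also covers $n=1$. Take $r=n$ and $s=1$, delete the terms $Q(y^\ell)$ from the links, and let every $f_i$ equal $f$. The statements about $f$ in Lemma C.1 remain valid, and each link now depends on a single coordinate.

Assume (6), and suppose $Z_{k-1}$ involves only the coordinates of the first $k-1$ links. At call $k$, either only $F_0$ is active, or $|F_a|\le1$ for all $a\ge k$. In both cases the links after $k$ are inactive. By induction, since $K>nT$, the coordinate $z^J$ never appears. The same scaling gives $\varepsilon=cA/n^2$.

The largest of these three bounds is at least $c\mathcal R$. In every case $r,s\le n$, so the dimension required by Lemma B.3 is polynomial in $n$ and $T$. ∎

## D PROOFS FOR THE CONVERGENCE OF REPLAY CASCADE

*Proof of Theorem 2.* Put $N=mT'$, $a=\eta N$ and $\beta=2\sigma(m/n)^q$. Let $u_k^-$ and $u_k$ be the inner buffer before and after step $k$. Write

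$$d_k=u_k-u_k^-,\qquad g_k=\nabla f(\zeta_k),\qquad\xi_k=\nabla f_{i_k}(\zeta_k)-g_k.$$

By Lemma B.1(a), given the past, $\xi_k$ has mean of norm at most $\beta$ and second moment at most $2\sigma^2$.

Let $v_t$ be the outer buffer during stage $t$. Since $\theta_k-\zeta_k=\alpha_kd_k$, smoothness and convexity give

$$f(\theta_k)-f^*\le(1-\alpha_k)\big(f(\theta_{k-1})-f^*\big)+\alpha_k\langle g_k,v_t+u_k-\theta^*\rangle+\tfrac L2\alpha_k^2\|d_k\|^2.$$

Multiply by $\eta k(k+1)/2$ and sum, using $L\eta\le1/4$. With $G_t=\sum_ka_kg_k$, and sums over $k$ restricted to stage $t$, we get

$$\frac{\eta N^2}2\big(f(\theta_N)-f^*\big)\le\sum_{t=1}^{T'}\Big[\langle G_t,v_t-\theta^*\rangle+\sum_k\big(a_k\langle g_k,u_k\rangle+\tfrac14\|d_k\|^2\big)\Big].\tag{13}$$

*Inner terms.* The update is equivalent to

$$a_k(g_k+\xi_k)=-d_k-u_k/m.\tag{14}$$

The buffer starts each stage at zero, so

$$\sum_ka_k\langle g_k+\xi_k,u_k\rangle=-\tfrac12\|u_{tm}\|^2-\tfrac12\sum_k\|d_k\|^2-\tfrac1m\sum_k\|u_k\|^2.$$

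Split $u_k=d_k+u_k^-$, where $u_k^-$ is determined by the past. Young's inequality gives

$$-\mathbb E\,a_k\langle\xi_k,u_k\rangle\le2a^2\sigma^2+\tfrac14\mathbb E\|d_k\|^2+\tfrac12ma^2\beta^2+\tfrac1{2m}\mathbb E\|u_k^-\|^2.$$

Put $Y_t=\|u_{tm}\|^2+\frac1m\sum_k\|u_k\|^2$. Since $\sum_k\|u_k^-\|^2\le\sum_k\|u_k\|^2$, the last two displays yield

$$\mathbb E\sum_k\big(a_k\langle g_k,u_k\rangle+\tfrac14\|d_k\|^2\big)\le-\tfrac12\mathbb EY_t+a^2\big(2m\sigma^2+\tfrac12m^2\beta^2\big).\tag{15}$$

*Outer terms.* Summing (14) gives $G_t=-u_{tm}-\frac1m\sum_ku_k-\sum_ka_k\xi_k$. Split each $\xi_k$ into its conditional mean and a martingale difference. Then

$$\mathbb E\|G_t\|^2\le3\mathbb EY_t+6a^2(2m\sigma^2+m^2\beta^2).$$

Let $\hat G_t$ be the replayed sum, so that $v_{t+1}=v_t-\hat G_t/3$. For the analysis, imagine that the final replay is also performed. By Lemma B.1(b), $\hat G_t$ is conditionally unbiased for $G_t$, with variance at most $2ma^2\sigma^2$. Writing $\Delta_t=\mathbb E\|v_t-\theta^*\|^2$, we obtain

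$$\begin{aligned}\mathbb E\langle G_t,v_t-\theta^*\rangle&=\tfrac32(\Delta_t-\Delta_{t+1})+\tfrac16\mathbb E\|\hat G_t\|^2\\&\le\tfrac32(\Delta_t-\Delta_{t+1})+\tfrac12\mathbb EY_t+a^2\big(\tfrac73m\sigma^2+m^2\beta^2\big).\end{aligned}\tag{16}$$

*Combining the bounds.* Add (15) and (16). The terms in $Y_t$ cancel, and the remaining error per stage is at most $6a^2m^2\nu^2$. Since $\Delta_1\le R^2$, (13) gives

$$\mathbb Ef(\theta_N)-f^*\le\frac{3R^2}{\eta N^2}+12\eta T'm^2\nu^2\le\frac{12LR^2}{m^2T'^2}+\frac{12R\nu}{\sqrt{T'}}.$$

Finally, $T'\ge T/2$ gives (2). ∎

## E PROOFS FOR THE ERROR FLOOR OF SGDM AND SGD-CM

*Proof of Theorem 1.* Define $f$ by

$$f'(\theta)=\epsilon\min\{1,\max\{0,1+\theta/R\}\}.$$

It is convex and $L$-smooth, and $-R$ is a minimizer. Both conclusions hold at every $\theta\ge0$, so it suffices to keep the end-of-epoch iterates nonnegative.

Let $B=n/b$. Call the last $\lceil B/2\rceil$ batches of an epoch *late* and the others *early*. Consider the finite tree of possible batch histories over $T$ epochs. At each node we choose a noise vector $\xi$ in the hyperplane $\sum_i\xi_i=0$, subject to the following constraints:

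- Before an early batch, $|\xi_i|<\epsilon$ for all $i$.
- Before a late batch, $|\xi_i|<17\epsilon$ for all $i$, and $\xi_i<-7\epsilon$ for each $i$ not yet used in the epoch.

Both sets are relatively open and nonempty. For the second, at least $n/3$ samples have been used, so we can put $-8\epsilon$ on the unused samples and spread the compensation evenly over the rest.

Process the nodes one at a time, parents first, prescribing $f_i'=f'+\xi_i$ at the iterate of the current node. The iterates of its children are affine functions of $\xi$. They are nonconstant and pairwise distinct on the hyperplane, because the batches are distinct proper subsets of equal size and the current gradient has a nonzero coefficient. A generic admissible $\xi$ therefore makes them different from each other and from all iterates placed so far.

All nodes now have distinct iterates. Around these points choose smooth bumps with disjoint supports, values in $[0,1]$, and value $1$ at their centers. Define $f_i'-f'$ as the sum of these bumps, each multiplied by the $\xi_i$ of its node, and set $f_i(0)=f(0)$. This realizes the whole tree with noise at most $17\epsilon\le\sigma$. In every order, early batch gradients are at most $2\epsilon$ and late ones are at most $-6\epsilon$.

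For either method, an end-of-epoch iterate is the negative of a weighted sum of past batch gradients. Within one past epoch, the $j$-th batch from the end has weight

$$w_j=\alpha(1-\lambda^j)+\alpha'\lambda^{j-1},$$

where $\alpha,\alpha'\ge0$ do not depend on $j$. The first term is its effect during that epoch, and the second is its later effect through the buffers.

The ratio $w_j/j$ is nonincreasing. So the last $k=\lceil B/2\rceil$ batches carry at least the fraction $k(k+1)/(B(B+1))\ge1/4$ of the epoch's weight. The weighted mean gradient of each epoch is therefore at most $\frac34(2\epsilon)-\frac14(6\epsilon)=0$. Every end-of-epoch iterate is nonnegative. ∎
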